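\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\topk}{\operatorname{top}_k}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vb}{\underline{V}^{\mathrm{B}}}

\title{Approximate and Asymptotic Minimax Theorems\\ for Selling Independent Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

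\begin{document}
\maketitle

\begin{abstract}
A seller offers $m$ goods to $n$ additive buyers. All valuations are independent with finite means, and each distribution is known only to lie in a convex ambiguity set. Independence makes the set of possible priors non-convex, so classical minimax theorems do not apply. We prove that a minimax theorem survives up to a universal constant. For all $n$, $m$ and all such sets, the maximin revenue of dominant-strategy mechanisms is at least $1/11$ of the worst-case revenue of a seller who knows the prior and may use any Bayesian mechanism. Sequential two-part tariffs suffice.

We then let the number of goods grow, with $k$ copies of each good, uniformly bounded means and one ambiguity set per buyer. The informed seller's worst-case revenue per good converges to the smallest expected welfare over the weak closures of the sets. Dominant-strategy mechanisms guarantee a fraction $1-e^{-k}k^k/k!$ of this limit. Suppose further that each buyer's valuations are i.i.d., and that the ambiguity sets are either identical or closed under quantile averaging, as Wasserstein balls are. Then a Bayesian incentive compatible ranking auction with fixed fees guarantees the entire limit. For general convex sets this can be impossible, already with two buyers.
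\end{abstract}

\section{Introduction}
Sellers of large catalogs rarely know how valuations are distributed. They may have a few moments, some quantiles, or an estimate with an error bound, and the information often differs between goods and between buyers. Robust mechanism design treats this situation as a game in which Nature picks a distribution consistent with the information. The \emph{maximin} revenue is what the seller can guarantee when she moves first. The \emph{minimax} revenue is what she can guarantee when she first sees Nature's choice. The two agree for one good, one buyer and a convex ambiguity set \citep{chen2024}, and this equality is a standard way to certify that a robust mechanism is optimal.

With several independent valuations the argument is no longer available, because a mixture of product distributions is usually not a product distribution. Yet independence is what makes bundling effective \citep{armstrong1999,bakos1999}. \citet{vaneck2025} point out that no minimax theorem is known for independent goods, and they obtain one in a limiting case. For a single buyer whose valuations have mean $\mu$ and mean absolute deviation (MAD) $d$, both revenues per good tend to $\mu-d/2$ as the number of goods grows, and a single bundle price attains this limit. Their result raises three questions. How far apart can the two revenues be in a finite market? What replaces $\mu-d/2$ for other kinds of information? And what replaces bundling when several buyers compete for the goods? We study these questions for additive buyers and general convex sets of distributions with finite means.

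Our first contribution is that the minimax revenue never exceeds $11$ times the maximin revenue. This holds for any numbers of buyers, goods and copies, and with a different ambiguity set for each valuation. No bound on variances or supports is needed. The informed seller may use any Bayesian incentive compatible mechanism, while the robust seller only needs to visit the buyers in turn with entry fees and posted prices. The proof also determines both revenues, up to the factor $11$, by a program in $n+m$ variables whose data are worst cases for single valuations.

Our second contribution concerns the many-goods limit, with uniformly bounded means and one ambiguity set per buyer. The minimax revenue per good converges to the smallest expected welfare $\omega$ over the \emph{weak closures} of the ambiguity sets. This explains the value $\mu-d/2$, which is the smallest mean in the closure of the mean-MAD set. With $k$ copies of each good, dominant-strategy mechanisms guarantee a fraction $1-e^{-k}k^k/k!$ of $\omega$. The fraction is at least $1-1/e$ and tends to one as $k$ grows.

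Our third contribution is an asymptotically optimal robust auction for competing buyers. Each buyer pays a fixed fee and ranks the goods, and the allocation depends only on the rankings. This auction is Bayesian incentive compatible whenever each buyer's valuations are i.i.d. For such priors it guarantees all of $\omega$, provided that the buyers share an ambiguity set or that their sets are closed under averaging quantile functions. With one buyer it can be taken to be pure bundling. Some condition on the sets is needed: we give two buyers with convex sets and bounded valuations for whom the maximin and minimax revenues stay apart in the limit.

The main technical step is to replace the optimal revenue, a complicated function of all marginals, by an upper bound that separates over them. The bound has one parameter for each good and one for each buyer. Once these are fixed, Nature's problem splits into convex problems for single valuations, and the classical minimax theorem gives a random price for each. A fixed point then selects parameters for which the prices fit together into one mechanism. It is not enough to know that simple mechanisms are nearly optimal for each prior. That is also true for submodular valuations, and there we show that the gap can be of order $\sqrt m$ or larger.

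\subsection{Further related work}
We first discuss Bayesian mechanism design, from which we take several tools, and then the robust literature.\medskip

\noindent\textit{Simple mechanisms for a known prior.}
Following \citet{hart2017} and \citet{li2013}, \citet{babaioff2020} show that the better of bundling and separate sales is a constant-factor approximation for one additive buyer. See \citet{giannakopoulos2026} and \citet{huang2026} for recent improvements, and \citet{rubinstein2018} for subadditive valuations. For several buyers, \citet{yao2015} and \citet{cai2016} use auctions with entry fees, while \citet{chawla2016} and \citet{caizhao2017} use sequential two-part tariffs. Our mechanisms in Sections~\ref{sec:finite} and~\ref{sec:limit} have these formats, and Lemma~\ref{lem:upper} is a version of the favorite-good and core-tail decompositions of this literature. In those works the prices and fees are computed from the prior. Ours must work for every admissible prior at once.\medskip

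\noindent\textit{Prophet inequalities and linked decisions.}
The balancing of sales revenue against lost surplus goes back to \citet{samuelcahn1984} and \citet{feldman2015}. Prices that fall over random arrival times are used by \citet{ehsani2018}, and the constant $1-e^{-k}k^k/k!$ appears for known priors in \citet{yan2011} and \citet{arnosti2023}. Allocating many objects on the basis of rankings or quotas is an idea of \citet{pesendorfer2000} and \citet{jackson2007}, who use it to obtain efficiency without transfers. We show that, with a fixed fee, it solves a robust revenue problem.\medskip

\noindent\textit{Robust mechanisms for multiple goods.}
\citet{carroll2017} and \citet{che2021} allow Nature to correlate the goods, which keeps its problem convex. \citet{giannakopoulos2023} study approximation ratios under mean-variance information. Closest to our first theorem are \citet{caidask2017} and \citet{brustle2020}, who design auctions for priors near a given estimate, with an error that depends on the distance to it. Our ambiguity sets need not be small or have a center, and the loss is purely multiplicative. The spreading of tail mass over separated scales in Lemma~\ref{lem:dilute} is due to \citet{vaneck2025}.\medskip

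\noindent\textit{Robust mechanisms for multiple buyers.}
For independent single-parameter buyers, see \citet{azar2013}, \citet{suzdaltsev2022} and \citet{bachrach2022}. \citet{bachrach2026} compare the same two quantities as we do, the dominant-strategy maximin revenue and the Bayesian minimax revenue, and study when they are equal.

\subsection{Outline}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the three theorems. Sections~\ref{sec:finite}, \ref{sec:limit} and~\ref{sec:rank} prove them in turn. Section~\ref{sec:examples} applies them to mean-MAD information and gives the counterexamples. Section~\ref{sec:conclusion} lists open questions.

\section{Model and preliminaries}\label{sec:model}
We define the mechanisms first and then the game between the seller and Nature. We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Logarithms are natural.

\subsection{Mechanism design}
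There are $n$ buyers and $m$ goods, with $k_j\ge1$ copies of good $j$. Buyer $i$ has value $v_{ij}\geq0$ for one copy of good $j$, and values add across goods. A mechanism $A=(z,\pi)$ consists of Borel functions of the reports $v=(v_{ij})$. Buyer $i$ receives good $j$ with probability $z_{ij}(v)\in[0,1]$, where $\sum_i z_{ij}(v)\le k_j$, and makes an expected payment $\pi_i(v)\ge0$.

A rule $(q,\pi)$ for a single buyer, with $q:\R^m_{\ge0}\to[0,1]^m$, is \emph{truthful} if it is incentive compatible and individually rational, that is,
\[
\langle q(v),v\rangle-\pi(v)\ \ge\ \max\{0,\ \langle q(w),v\rangle-\pi(w)\}\qquad\text{for all }v,w\in\R^m_{\ge0}.
\]
A mechanism is \emph{dominant-strategy truthful} if each buyer faces a truthful rule for all fixed reports of the others. These mechanisms form the set $\cA$. A mechanism is \emph{Bayesian truthful} under a prior $\bP$ if each buyer faces a truthful rule after averaging over the other buyers' valuations. These mechanisms form the set $\cA(\bP)\supseteq\cA$.

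\subsection{Distributionally robust framework}
The valuations $X_{ij}$ are independent, and the distribution $P_{ij}$ of $X_{ij}$ belongs to a non-empty \emph{ambiguity set} $\cP_{ij}$ of distributions on $[0,\infty)$. Throughout, \emph{every distribution has a finite mean}. A set is \emph{convex} if it is closed under finite mixtures. We call $\bP=\prod_{ij}P_{ij}$ \emph{admissible} if $P_{ij}\in\cP_{ij}$ for all $i,j$. Let
\[
\REV(A,\bP)=\sum_i\E_\bP[\pi_i(X)],\qquad \OPT(\bP)=\sup_{A\in\cA(\bP)}\REV(A,\bP).
\]
The maximin and minimax revenues are
\[
\Vl=\sup_{A\in\cA}\ \inf_{\bP\text{ admissible}}\REV(A,\bP),
\qquad
\Vu=\inf_{\bP\text{ admissible}}\OPT(\bP).
\]
Clearly $\Vl\le\Vu$. We use the following classical result in two auxiliary games.

\begin{lemma}[\citealp{fan1953}]\label{lem:fan}
Let $\mathcal G$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\mathcal H$ be a non-empty convex set. If $f:\mathcal G\times\mathcal H\to\R$ is affine in each argument and upper semicontinuous in the first, then $\max_{\mathcal G}\inf_{\mathcal H}f=\inf_{\mathcal H}\max_{\mathcal G}f$.
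\end{lemma}

\section{Main results}\label{sec:main}
We begin with markets of arbitrary size and then let the number of goods grow.

\subsection{Finite markets}
For a distribution $P$ and numbers $\tau,t\ge0$, define
\[
c(P,\tau,t)=\E_P[(X-\tau)^+\wedge t],\qquad r(P,\tau)=\sup_{p\ge0}\ p\,P(X\ge\tau+p).
\]
The first quantity is the buyer's surplus at price $\tau$, capped at $t$. The second is the monopoly profit at unit cost $\tau$. An ambiguity set enters our bound only through the function
\[
h_{ij}(\tau,t)=\inf_{P\in\cP_{ij}}\big\{c(P,\tau,t)+2r(P,\tau)\big\}.
\]
Let
\begin{equation}\label{eq:Phi}
\Phi=\inf\Big\{\sum_jk_j\tau_j+4\sum_it_i\ :\ \tau\in\R^m_{\ge0},\ t\in\R^n_{>0},\ \sum_jh_{ij}(\tau_j,t_i)<4t_i\text{ for all }i\Big\}.
\end{equation}

A \emph{sequential tariff} visits the buyers in a fixed order and tosses a fair coin for each. On heads, buyer $i$ may pay an entry fee $2t_i$ and then buy any goods in stock at the prices $\tau_j$. On tails, there is no fee and good $j$ costs $\tau_j+p_{ij}$, where the markup $p_{ij}\in[0,\infty]$ is drawn from a fixed distribution $G_{ij}$. An indifferent buyer buys. Every sequential tariff is dominant-strategy truthful.

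\begin{theorem}[Approximate Minimax Theorem]\label{thm:finite}
For all $n$, $m$, supplies $k_j$ and convex ambiguity sets $\cP_{ij}$ of distributions with finite means,
\[
\frac{\Phi}{11}\ \le\ \Vl\ \le\ \Vu\ \le\ \Phi .
\]
For every $\epsilon>0$, some sequential tariff earns at least $\Phi/11-\epsilon$ under every admissible prior.
\end{theorem}

The theorem also yields nearly optimal robust mechanisms for non-convex sets. A product of marginals from the convex hulls is a finite mixture of admissible priors. Hence a mechanism that is Bayesian truthful under all admissible priors remains so under the hulls, with the same worst-case revenue. That revenue is at most the value of $\Phi$ for the hulls. Sequential tariffs therefore approach at least $1/11$ of the best robust guarantee for \emph{arbitrary} ambiguity sets.

As an application, consider the mean-MAD set $\cP(\mu,d)=\{P:\E_P[X]=\mu,\ \E_P|X-\mu|=d\}$.

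\begin{corollary}\label{cor:mad}
Let $0<d<2\mu$, let $\cP_{ij}=\cP(\mu,d)$ and $k_j=1$ for all $i,j$, and put $a=\mu-d/2$. Then $\Vl$ and $\Vu$ are within universal constant factors of
\[
ma\cdot\min\Big\{1,\ \frac{n}{\log(e+\mu/(ma))}\Big\}.
\]
\end{corollary}

\subsection{The many-goods limit}
In the \emph{many-goods setting}, $n$ is fixed, every good has $k$ copies, and $\cP_{ij}=\cP_i$ for all $j$. Each $\cP_i$ is convex, and all means are at most some constant $M$. Nature may still choose different distributions for different goods. We add the subscript $m$ to $\Vl$ and $\Vu$.

Let $\topk(x)$ be the sum of the $k$ largest coordinates of $x\in\R^n_{\ge0}$, or of all coordinates if $k\ge n$. Let $\overline{\cP}_i$ be the closure of $\cP_i$ under weak convergence. Define
\begin{equation}\label{eq:omega}
\omega=\min_{P_1\in\overline{\cP}_1,\dots,P_n\in\overline{\cP}_n}\E[\topk(X_1,\dots,X_n)],
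\end{equation}
where the $X_i\sim P_i$ are independent. We show in Section~\ref{sec:limit} that the minimum is attained.

\begin{theorem}[Many-Goods Theorem]\label{thm:limit}
In the many-goods setting, $\Vu_m\le m\omega$ for every $m$, and
\[
\lim_{m\to\infty}\frac{\Vu_m}{m}=\omega,\qquad
\liminf_{m\to\infty}\frac{\Vl_m}{m}\ \ge\ \Big(1-\frac{e^{-k}k^k}{k!}\Big)\omega\ \ge\ \Big(1-\frac1{\sqrt{2\pi k}}\Big)\omega .
\]
If $k\ge n$, then $\Vl_m/m\to\omega$, and offering each buyer a bundle price attains this limit.
\end{theorem}

For $n=1$, pure bundling is thus asymptotically optimal for every convex ambiguity set with bounded means. The case $\cP_1=\cP(\mu,d)$ gives the limit $\mu-d/2$ of \citet{vaneck2025}.

\subsection{From bundling to ranking}
Call a prior \emph{homogeneous} if $P_{ij}=P_i$ for all $j$. The buyers' distributions may differ from each other. Let $\Vb_m$ be the supremum of the worst-case revenue over homogeneous admissible priors, taken over mechanisms that are Bayesian truthful under all of these priors. Then $\Vl_m\le\Vb_m$.

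We call $\cP_i$ \emph{quantile-convex} if the quantile functions of its members form a convex set. Wasserstein balls of order $p\ge1$ are both convex and quantile-convex. So are bands around a distribution function, and sets given by a mean and upper bounds on expectations of convex functions.

\begin{theorem}[Ranking Theorem]\label{thm:rank}
In the many-goods setting, suppose that \textup{(a)} $\cP_1=\dots=\cP_n$, or \textup{(b)} every $\cP_i$ is quantile-convex. Then
\[
\lim_{m\to\infty}\frac{\Vb_m}{m}
=\lim_{m\to\infty}\ \inf_{\substack{\bP\textup{ admissible,}\\ \textup{homogeneous}}}\frac{\OPT(\bP)}{m}=\omega ,
\]
and ranking auctions with fixed fees attain the first limit.
\end{theorem}

The auction, defined in Section~\ref{sec:rank}, converts each buyer's ranking of the goods into scores. In case (a), each good goes to the $k$ highest scores, and the fee is slightly below $m\omega/n$. The seller then needs to know only the number $\omega$.

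The next proposition shows that the main restrictions in these theorems cannot simply be removed.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] There is an instance of the many-goods setting with $n=2$, $k=1$, bounded valuations and $\omega>0$, such that $\Vl_m\le\Vb_m\le0.96\,m\omega$ for every $m$.
\item[(ii)] For one buyer with a monotone submodular valuation over $m$ independent goods, there are convex ambiguity sets with maximin revenue at most $3$ and minimax revenue at least $(\sqrt m-1)/2$.
\item[(iii)] For $n=m=1$, there is a non-convex ambiguity set with $\Vl=0$ and $\Vu=1$.
\end{enumerate}
\end{proposition}

\section{Proof of the Approximate Minimax Theorem}\label{sec:finite}
We first show that $\Vu\le\Phi$ and then construct the tariff.

\subsection{Bounding the informed seller}
\begin{lemma}\label{lem:upper}
Let $(q,\pi)$ be a truthful single-buyer rule and let $X_1,\dots,X_m\ge0$ be independent. Suppose that $t>0$ and $b_j,r_j\ge0$ satisfy $(t+s)\Pr(X_j\ge b_j+s)\le r_j$ for all $s>0$ and all $j$. With $r=\sum_jr_j$,
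\[
\E[\pi(X)]\le\sum_j\E[q_j(X)(X_j\wedge b_j)]+r+\frac{r^2}{2t}.
\]
\end{lemma}

\begin{proof}
Let $u(x)=\langle q(x),x\rangle-\pi(x)\ge0$ and $Y_j=(X_j-b_j)^+$. Fix $j$ and $x_{-j}$, and put $a(s)=q_j(b_j+s,x_{-j})$ for $s\ge0$. By incentive compatibility, $s\mapsto u(b_j+s,x_{-j})$ is convex with subgradient $a(s)$. Hence $a$ is nondecreasing, $u(b_j+s,x_{-j})\ge\int_0^sa(p)\,dp$, and
\[
s\,a(s)-u(b_j+s,x_{-j})\ \le\ \int_0^s\big(a(s)-a(p)\big)\,dp\ =:\ \sigma_j(s,x_{-j}).
\]
Let $\nu$ be the Lebesgue--Stieltjes measure of $a$ on $(0,\infty)$. It has mass at most one, and $a(s)-a(p)\le\nu([p,s])$ for $0<p\le s$. Thus $0\le\sigma_j(s,x_{-j})\le\int_{(0,s]}p\,d\nu(p)$, which gives
\begin{equation}\label{eq:sigma}
\E[\sigma_j(Y_j,x_{-j})]\le\int p\Pr(Y_j\ge p)\,d\nu(p)\le r_j .
\end{equation}

Let $J$ be an index maximizing $Y_j$. We have $q_J(X)Y_J-u(X)\le\sigma_J(Y_J,X_{-J})$, also when $Y_J=0$. Since $X_j=X_j\wedge b_j+Y_j$, it follows that
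\[
\pi(X)\le\sum_jq_j(X)(X_j\wedge b_j)+\sum_j\sigma_j(Y_j,X_{-j})+\sum_{j\ne J}Y_j .
\]
By independence and \eqref{eq:sigma}, the second sum has expectation at most $r$. For the third, let $N(s)$ count the indices with $Y_j>s$. Then
\[
\E\sum_{j\ne J}Y_j=\int_0^\infty\E[(N(s)-1)^+]\,ds\le\int_0^\infty\E\binom{N(s)}2\,ds\le\int_0^\infty\frac{r^2}{2(t+s)^2}\,ds=\frac{r^2}{2t}.\qedhere
\]
\end{proof}

Let $(\tau,t)$ be feasible in \eqref{eq:Phi}. As the constraints are strict, there is an admissible prior $\bP$ for which
\[
c_i=\sum_jc(P_{ij},\tau_j,t_i)\quad\text{and}\quad r_i=\sum_jr(P_{ij},\tau_j)
\]
satisfy $c_i+2r_i\le4t_i$ for every $i$. In particular $r_i^2/(2t_i)\le r_i$. Take any $A\in\cA(\bP)$ and apply Lemma~\ref{lem:upper} to the averaged rule of buyer $i$, with $t=t_i$ and $b_j=\tau_j+t_i$. Because $x\wedge b_j\le\tau_j+((x-\tau_j)^+\wedge t_i)$, we get
\[
\E[\pi_i(X)]\le\sum_j\tau_j\E[z_{ij}(X)]+c_i+2r_i\le\sum_j\tau_j\E[z_{ij}(X)]+4t_i .
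\]
Summing over the buyers gives $\OPT(\bP)\le\sum_jk_j\tau_j+4\sum_it_i$. Hence $\Vu\le\Phi$.

\subsection{Constructing the tariff}
\noindent\textit{Prices and fees.}
The functions $c(P,\cdot,\cdot)$ and $r(P,\tau)=\sup_{p\ge0}(p-\tau)^+P(X\ge p)$ are $1$-Lipschitz in each real argument, so $h_{ij}$ is continuous. It is also bounded, since $0\le h_{ij}\le3\E_P[X]$ for any fixed $P\in\cP_{ij}$. Fix $\epsilon>0$. Brouwer's theorem, applied on a large box in $\R^{m+n}_{\ge0}$, gives a solution of
\begin{equation}\label{eq:fixed}
\tau_j=\frac1{4k_j}\sum_ih_{ij}(\tau_j,t_i),\qquad t_i=\epsilon+\frac14\sum_jh_{ij}(\tau_j,t_i).
\end{equation}
Fix this solution and abbreviate $h_{ij}=h_{ij}(\tau_j,t_i)$. It is feasible in \eqref{eq:Phi} and satisfies $\sum_jk_j\tau_j\le\sum_it_i$. Therefore
\begin{equation}\label{eq:five}
\Phi\le5\sum_it_i .
\end{equation}

\noindent\textit{Markups.}
If $P$ has a finite mean, then $p\mapsto pP(X\ge\tau_j+p)$ is bounded, is upper semicontinuous and tends to zero as $p\to\infty$. Give it the value zero at $p=\infty$. The probability measures on $[0,\infty]$ form a weakly compact convex set, and $\cP_{ij}$ is convex. Lemma~\ref{lem:fan} thus provides a distribution $G_{ij}$ with
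\begin{equation}\label{eq:markup}
c(P,\tau_j,t_i)+2\int pP(X\ge\tau_j+p)\,dG_{ij}(p)\ \ge\ h_{ij}\qquad\text{for all }P\in\cP_{ij}.
\end{equation}
In words, Nature can lower the capped surplus only by raising the revenue from the markup. We use the sequential tariff with parameters $\tau_j$, $t_i$ and $G_{ij}$.

\subsection{The revenue of the tariff}
We need one numerical inequality.

\begin{lemma}\label{lem:num}
For all $\zeta\ge0$,
\[
g(\zeta):=\frac{((\zeta-2)^+)^2}{(\zeta-2)^2+\zeta}+\Big(1-\frac\zeta4\Big)^+\ \ge\ \frac5{11}.
\]
\end{lemma}

\begin{proof}
The second term is at least $1/2$ for $\zeta\le2$, and the first is at least $1/2$ for $\zeta\ge4$. For $\zeta=2+w$ with $0\le w\le2$,
\[
\frac12-g(\zeta)=\frac{w(1-w)(2-w)}{4(w^2+w+2)} .
\]
This is non-positive for $w\ge1$. For $w\le1$, it is at most $1/22$ exactly when $(5w-2)^2+w^2(10-11w)\ge0$. Both terms are non-negative for $w\le10/11$. For $10/11<w\le1$, the first exceeds $1$ and the second is at least $-1$.
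\end{proof}

Fix any admissible prior. Split the revenue into a \emph{base part}, equal to $\tau_j$ for each copy of good $j$ sold, and an \emph{extra part}, consisting of fees and markups.

Consider buyer $i$ and condition on the set $S_i$ of goods in stock when he arrives. This set is independent of his valuations, his coin and his markups. Put
\[
Z=\sum_{j\in S_i}\big((X_{ij}-\tau_j)^+\wedge t_i\big),\qquad \zeta=\frac{\E[Z]}{t_i},\qquad \Lambda_i=\sum_{j\notin S_i}h_{ij}.
\]
On heads, he pays the fee whenever $Z\ge2t_i$. The summands of $Z$ are independent and lie in $[0,t_i]$, so $\operatorname{Var}(Z)\le\zeta t_i^2$. Cantelli's inequality gives
\[
\Pr(Z\ge2t_i)\ge\frac{((\zeta-2)^+)^2}{(\zeta-2)^2+\zeta}.
\]
On tails, let $R\ge0$ be the expected total markup that he pays. Summing \eqref{eq:markup} over $S_i$ and using \eqref{eq:fixed} yields $\zeta t_i+2R\ge4t_i-4\epsilon-\Lambda_i$. Hence
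\[
\frac R2\ge t_i\Big(1-\frac\zeta4\Big)^+-\epsilon-\frac{\Lambda_i}4 .
\]
By Lemma~\ref{lem:num}, the expected extra revenue from buyer $i$, given $S_i$, is at least
\begin{equation}\label{eq:extra}
t_i\Pr(Z\ge2t_i)+\frac R2\ \ge\ \frac5{11}t_i-\epsilon-\frac{\Lambda_i}4 .
\end{equation}

The base part pays for the terms $\Lambda_i/4$. Indeed, a good contributes to some $\Lambda_i$ only if it sells out, so \eqref{eq:fixed} gives, in every realization,
\[
\sum_i\frac{\Lambda_i}4\le\sum_{j\text{ sold out}}\frac14\sum_ih_{ij}=\sum_{j\text{ sold out}}k_j\tau_j .
\]
The right-hand side is at most the base revenue. Taking expectations in \eqref{eq:extra}, summing over $i$ and using \eqref{eq:five}, we find that the total expected revenue is at least
\[
\frac5{11}\sum_it_i-n\epsilon\ \ge\ \frac\Phi{11}-n\epsilon .
\]
The prior and $\epsilon>0$ were arbitrary, which proves Theorem~\ref{thm:finite}.\qed

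\section{Proof of the Many-Goods Theorem}\label{sec:limit}
Since the means are bounded, each $\overline{\cP}_i$ is weakly compact, and its members have mean at most $M$. We use the following fact twice. If continuous functions $f_T$ on a compact space increase to $f$ as $T\to\infty$, then $f$ attains its minimum and
\begin{equation}\label{eq:dini}
\min f_T\ \uparrow\ \min f .
\end{equation}
To see this, take a common point of the nested non-empty compact sets $\{f_T\le\sup_{T'}\min f_{T'}\}$.

The truncated welfare $W_T(P_1,\dots,P_n)=\E[\topk(X_1\wedge T,\dots,X_n\wedge T)]$ is weakly continuous. Its infimum $\omega_T$ over $\prod_i\cP_i$ is therefore its minimum over $\prod_i\overline{\cP}_i$. By \eqref{eq:dini}, the minimum in \eqref{eq:omega} is attained and $\omega_T\uparrow\omega$.

\subsection{The upper bound}
The next lemma says that Nature can approach any point of the closure while leaving almost no revenue at high prices.

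\begin{lemma}\label{lem:dilute}
Let $P^*\in\overline{\cP}_i$ and $\epsilon>0$. For every sufficiently large $T$, the distribution $P^*$ is a weak limit of distributions $P\in\cP_i$ with $\sup_{p\ge T}pP(X\ge p)\le\epsilon$.
\end{lemma}

\begin{proof}
Write $R_P(p)=pP(X\ge p)$. On $\overline{\cP}_i$, each such function is at most $M$ and vanishes at infinity. Take $T$ so large that $R_{P^*}\le\epsilon/4$ on $[T,\infty)$, and let $P^\ell\in\cP_i$ converge weakly to $P^*$. If $p_\ell\to p$, then $\limsup_\ell R_{P^\ell}(p_\ell)\le R_{P^*}(p)$, and the same holds along subsequences. So for each $T'\ge T$ we have $R_{P^\ell}\le\epsilon/2$ on $[T,T']$ for all large $\ell$.

Fix integers $N\ge2M/\epsilon$ and $L$, and put $T_1=T$. For $s=1,\dots,N$, first choose $\ell_s\ge L$ such that $R_{P^{\ell_s}}\le\epsilon/2$ on $[T,T_s]$. Then choose $T_{s+1}>T_s$ such that the same bound holds on $[T_{s+1},\infty)$. Each $p\ge T$ lies in at most one interval $(T_s,T_{s+1})$. The mixture $P=\frac1N\sum_sP^{\ell_s}\in\cP_i$ thus has $R_P(p)\le\epsilon/2+M/N\le\epsilon$. As $L\to\infty$, these mixtures converge weakly to $P^*$.
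\end{proof}

Fix $m$ and $\epsilon>0$, and apply Lemma~\ref{lem:dilute} to a minimizer of \eqref{eq:omega}. We obtain $T\ge m$ and $P_i\in\cP_i$ with $W_T(P_1,\dots,P_n)\le\omega+\epsilon$ and $\sup_{p\ge T}pP_i(X\ge p)\le\epsilon$. Let $\bP$ be the homogeneous prior with these marginals. Applying Lemma~\ref{lem:upper} to every buyer, with $b_j=t=T$ and $r_j=\epsilon$, gives
\[
\OPT(\bP)\le mW_T(P_1,\dots,P_n)+n\Big(m\epsilon+\frac{m^2\epsilon^2}{2T}\Big)\le m\Big(\omega+\epsilon+n\epsilon+\frac{n\epsilon^2}2\Big).
\]
Letting $\epsilon\downarrow0$, we conclude that
\begin{equation}\label{eq:homog}
\Vu_m\le\inf_{\substack{\bP\text{ admissible,}\\ \text{homogeneous}}}\OPT(\bP)\le m\omega .
\end{equation}

\subsection{Extracting surplus through fees}
In a \emph{price mechanism}, buyer $i$ faces prices $p_{ij}\in[0,\infty]$ determined by the other buyers' reports and the seller's randomization. He receives good $j$ if $v_{ij}>p_{ij}$ and does not if $v_{ij}<p_{ij}$. He pays the price of each good that he receives. Let $I_{ij}$ indicate that he receives good $j$.

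\begin{lemma}\label{lem:fee}
Fix a price mechanism, $T>0$ and Borel functions $\psi_{ij}:[0,\infty]\to[0,T]$. There is a dominant-strategy truthful mechanism that earns at least
\[
\sum_{i,j}\E\big[(p_{ij}\wedge T)I_{ij}+\psi_{ij}(p_{ij})\big]-n(1+2T^3)m^{2/3}
\]
under every product prior with $\psi_{ij}(p)\le\E[(X_{ij}\wedge T-p)^+]$ for all $i,j,p$.
\end{lemma}

\begin{proof}
Run the price mechanism and charge buyer $i$ the additional fee $e_i=(\sum_j\psi_{ij}(p_{ij})-m^{2/3})^+$. If his reported surplus $\sum_j(v_{ij}-p_{ij})^+$ is below $e_i$, cancel his allocation and payments, and leave the other buyers' outcomes unchanged. His report affects neither his prices nor his fee, and the mechanism chooses his best option. It is therefore dominant-strategy truthful.

Condition on his prices. The variables $(X_{ij}\wedge T-p_{ij})^+$ are then independent and lie in $[0,T]$. By Chebyshev's inequality, cancellation has probability at most $mT^2/m^{4/3}$. Without cancellation he pays at least $\sum_j[(p_{ij}\wedge T)I_{ij}+\psi_{ij}(p_{ij})]-m^{2/3}$, a quantity that never exceeds $2mT$. Cancellation thus lowers this bound by at most $2T^3m^{2/3}$ in expectation.
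\end{proof}

Suppose first that the seller knows $\bP$. She can give each good to the $k$ highest bidders and let $p_{ij}$ be the $k$th highest competing bid, or zero if there is none. Take $\psi_{ij}(p)=\E[(X_{ij}\wedge T-p)^+]$. Then
\[
\E\big[(p_{ij}\wedge T)I_{ij}+\psi_{ij}(p_{ij})\big]=\E[(X_{ij}\wedge T)I_{ij}].
\]
Lemma~\ref{lem:fee} gives $\OPT(\bP)\ge m\omega_T-n(1+2T^3)m^{2/3}$ for every admissible $\bP$. Let $m\to\infty$ and then $T\to\infty$. Together with \eqref{eq:homog}, this proves $\Vu_m/m\to\omega$.

\subsection{Prices that do not depend on the prior}
The robust seller uses the nonincreasing functions
\[
\psi_{ij}(p)=\psi_i(p):=\inf_{P\in\cP_i}\E_P[(X\wedge T-p)^+].
\]
For finite $p\ge0$ we have $\topk(x)\le kp+\sum_i(x_i-p)^+$. Taking expectations, and then the infimum over each marginal separately, gives
\begin{equation}\label{eq:psi}
\sum_i\psi_i(p)\ge\omega_T-kp .
\end{equation}
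If $k\ge n$, all prices can be zero. The mechanism of Lemma~\ref{lem:fee} is then pure bundling, and by \eqref{eq:psi} it earns at least $m\omega_T-o(m)$. This proves the last claim of the theorem.

For general $k$, let $N_\lambda$ be Poisson with mean $\lambda$. For a time $s\in[0,1]$ and a stock $\ell\in\{0,\dots,k\}$, define
\[
F(s,\ell)=\frac{\omega_T}k\,\E[N_{k(1-s)}\wedge\ell].
\]
Set $p(s,0)=\infty$ and, for $\ell\ge1$,
\[
p(s,\ell)=F(s,\ell)-F(s,\ell-1)=\frac{\omega_T}k\Pr(N_{k(1-s)}\ge\ell)\le T .
\]
This price is nonincreasing in $\ell$. For $\ell\ge1$ we have $-\partial_sF(s,\ell)=\omega_T\Pr(N_{k(1-s)}<\ell)=\omega_T-kp(s,\ell)$, while $F(s,0)=0$. Hence \eqref{eq:psi} implies
\begin{equation}\label{eq:drift}
\sum_i\psi_i(p(s,\ell))\ge-\partial_sF(s,\ell)\qquad\text{for all }s,\ell .
\end{equation}

Give the buyers independent uniform arrival times $s_i\in[0,1]$. Offer each good to buyer $i$ at price $p(s_i,\ell)$, where $\ell$ is its current stock, and sell it if his value is at least the price. This is a price mechanism.

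Fix an admissible prior and a good $j$. Let $\ell(s)$ be its stock just before time $s$, and let $\ell_{-i}(s)$ be the stock when buyer $i$ is deleted. Then $\ell_{-i}(s)\ge\ell(s)$. Indeed, every other buyer removes at most one copy, and he acts identically in both processes when their stocks are equal. Moreover, the process $\ell_{-i}$ is independent of $s_i$, and $p_{ij}=p(s_i,\ell_{-i}(s_i))$. By monotonicity and \eqref{eq:drift},
\begin{align*}
\sum_i\E[\psi_i(p_{ij})]&=\E\int_0^1\sum_i\psi_i\big(p(s,\ell_{-i}(s))\big)\,ds\\
&\ge\E\int_0^1\sum_i\psi_i\big(p(s,\ell(s))\big)\,ds\ \ge\ \E\int_0^1-\partial_sF(s,\ell(s))\,ds .
\end{align*}
Along each path, $F(s,\ell(s))$ falls from $F(0,k)$ to zero. Its jumps are exactly the prices paid, and its continuous decrease is the last integral. Therefore
\[
\sum_i\E\big[(p_{ij}\wedge T)I_{ij}+\psi_i(p_{ij})\big]\ge F(0,k)=\Big(1-\frac{e^{-k}k^k}{k!}\Big)\omega_T ,
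\]
where we used $\E[(k-N_k)^+]=k\Pr(N_k=k)$. Apply Lemma~\ref{lem:fee}, and let $m\to\infty$ and then $T\to\infty$. Stirling's bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$ gives the remaining inequality of Theorem~\ref{thm:limit}.\qed

\section{Proof of the Ranking Theorem}\label{sec:rank}
The value $\Vb_m$ is at most the middle term of \eqref{eq:homog}. It therefore suffices to construct auctions showing that $\liminf_m\Vb_m/m\ge\omega$.

\subsection{Choosing a scoring rule}
A \emph{scoring rule} is a Borel map $\chi:[0,1]^n\to[0,1]^n$ with $\sum_i\chi_i\le k$. Let $\bar\chi_i(u)$ be the average of $\chi_i$ when score $i$ equals $u$ and the other scores are independent and uniform. Writing $Q_P$ for the quantile function of $P$, put
\[
\phi_i=\inf_{P\in\overline{\cP}_i}\int_0^1Q_P(u)\bar\chi_i(u)\,du .
\]

\begin{lemma}\label{lem:score}
Under condition \textup{(a)} or \textup{(b)}, some scoring rule has $\sum_i\phi_i\ge\omega$.
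\end{lemma}

\begin{proof}
In case (a), let $\chi$ select the $k$ highest scores. By symmetry, $n\int Q_P\bar\chi_i$ is the expected welfare when all buyers have distribution $P$. This is at least $\omega$, so $\phi_i\ge\omega/n$.

In case (b), recall that weak convergence is equivalent to almost everywhere convergence of quantile functions. The quantile functions of $\overline{\cP}_i$ therefore form a convex subset of $L^1[0,1]$. The scoring rules, identified up to null sets, form a convex and weak-$*$ compact set in $L^\infty$. The payoff
\[
f(\chi,Q)=\sum_i\int_{[0,1]^n}Q_i(u_i)\chi_i(u)\,du
\]
is affine in $\chi$ and in $Q=(Q_1,\dots,Q_n)$, and weak-$*$ continuous in $\chi$. For fixed $Q$, its maximum is $\int\topk(Q_1(u_1),\dots,Q_n(u_n))\,du\ge\omega$. Lemma~\ref{lem:fan} gives a rule with $\sum_i\phi_i=\inf_Qf(\chi,Q)\ge\omega$.
\end{proof}

Fix such a rule and let $\phi_{i,T}=\inf_{P\in\cP_i}\int(Q_P\wedge T)\bar\chi_i$. The integral is weakly continuous in $P$ by bounded convergence. So \eqref{eq:dini} gives $\phi_{i,T}\uparrow\phi_i$.

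\subsection{The auction}
Fix $T,\delta>0$ and set the fees $e_i=m(\phi_{i,T}-\delta)^+$. The \emph{ranking auction} works as follows.
\begin{enumerate}
\item For each buyer $i$, draw $m$ independent uniform scores and sort them as $U_{i1}\le\dots\le U_{im}$. We call $\ell\in\{1,\dots,m\}$ a slot and give it the weight $y_{i\ell}=\E[\bar\chi_i(U_{i\ell})]$.
\item Rank the goods by buyer $i$'s reported values, breaking ties uniformly at random. Match them to his slots so that better goods get slots of larger weight, with a fixed order among equal weights. Good $j$ gets the score of its slot $\ell_i(j)$.
\item Allocate each good by applying $\chi$ to its $n$ scores.
\item If $\sum_jv_{ij}y_{i\ell_i(j)}\ge e_i$, buyer $i$ pays $e_i$. Otherwise he pays nothing and his goods are withheld.
\end{enumerate}

Consider any homogeneous prior. The ranking of a truthful buyer is uniformly distributed and independent of everything drawn in step 1. His scores for the $m$ goods are therefore independent and uniform. So if the others are truthful, buyer $i$ wins a good placed in slot $\ell$ with probability $y_{i\ell}$. Any report gives him either nothing or, for the fee $e_i$, a possibly random permutation of these probabilities. By the rearrangement inequality, a truthful report selects his best option. The auction is thus Bayesian truthful under every homogeneous prior.

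It remains to show that the fees are paid. Let buyer $i$ have distribution $P\in\cP_i$ and sorted valuations $X_{(1)}\le\dots\le X_{(m)}$, and define
\[
D=\frac1m\sum_\ell\big|X_{(\ell)}\wedge T-Q_P(U_{i\ell})\wedge T\big| .
\]
The rearrangement inequality and $0\le\bar\chi_i\le1$ give
\begin{align*}
\frac1m\sum_jX_{ij}y_{i\ell_i(j)}&\ge\frac1m\sum_\ell(X_{(\ell)}\wedge T)\,\E[\bar\chi_i(U_{i\ell})]\\
&\ge\frac1m\,\E\sum_\ell(Q_P(U_{i\ell})\wedge T)\bar\chi_i(U_{i\ell})-\E[D\mid X]\ \ge\ \phi_{i,T}-\E[D\mid X].
\end{align*}
Now $D=\int_0^T|\hat F(x)-\hat F'(x)|\,dx$, where $\hat F$ and $\hat F'$ are the empirical distribution functions of two independent samples of size $m$ from $P$. The difference $\hat F(x)-\hat F'(x)$ has mean zero and variance at most $1/(2m)$. Hence $\E[D]\le T/\sqrt{2m}$. By Markov's inequality, buyer $i$ pays his fee with probability at least $1-T/(\delta\sqrt{2m})$, whatever $P$ is. It follows that
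\[
\liminf_{m\to\infty}\frac{\Vb_m}m\ge\sum_i\phi_{i,T}-n\delta .
\]
Letting $\delta\downarrow0$ and $T\to\infty$ and using Lemma~\ref{lem:score} proves Theorem~\ref{thm:rank}.\qed

\section{Insights from specific ambiguity sets}\label{sec:examples}
We first apply the theorems to mean-MAD information and then prove Proposition~\ref{prop:limits}.

\subsection{Mean-MAD information}
Let $0<d<2\mu$ and $k=1$. Every $P\in\cP(\mu,d)$ has $\E_P[X\wedge\mu]=\mu-d/2$, and this identity passes to weak limits. The set contains the two-point distributions with mass $\alpha$ at $\mu-d/(2\alpha)$ and mass $1-\alpha$ at $\mu+d/(2(1-\alpha))$, for $d/(2\mu)\le\alpha<1$. As $\alpha\to1$ they converge to the point mass at $\mu-d/2$. Hence $\omega=\mu-d/2$ for every $n$, and competition adds nothing in the limit.

The answer changes if valuations are also known to be at most some $H\ge2\mu^2/(2\mu-d)$. The set is then closed. By the proof of Lemma~\ref{lem:score}(a), it suffices to consider identical distributions in \eqref{eq:omega}, since welfare is at least $\sum_i\int Q_{P_i}\bar\chi_i$. Replacing $X$ by its conditional means on $\{X\le\mu\}$ and $\{X>\mu\}$ preserves the constraints and, by Jensen's inequality, does not increase welfare. The two-point distribution with parameter $\alpha$ has welfare $\mu+\frac d2\sum_{\ell=0}^{n-2}\alpha^\ell$. Therefore
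\[
\omega=\mu+\frac d2\sum_{\ell=0}^{n-2}\Big(\frac d{2\mu}\Big)^\ell .
\]
Any auction that only sells the grand bundle earns at most $\E[\max_i\sum_jX_{ij}]=m\mu+o(m)$. For $n\ge2$ and homogeneous priors, the ranking auction thus guarantees strictly more in the limit.

\begin{proof}[Proof of Corollary~\ref{cor:mad}]
Scale so that $\mu=1$, and put $L=\log(e+1/(ma))$. For $P\in\cP(1,d)$ we have $\int_0^1P(X>s)\,ds=a$, so
\[
a-\tau\le\int_0^1P(X>\tau+s)\,ds\le c(P,\tau,t)+r(P,\tau)\,(\log(1/t))^+ .
\]
Thus $a-\tau\le h_{ij}(\tau,t)\log(e+1/t)$. At a feasible point of \eqref{eq:Phi}, either $\sum_j\tau_j\ge ma/2$, or $t_i\log(e+1/t_i)>ma/8$ for every $i$. The function $t\log(e+1/t)$ is increasing, and at $t=ma/(64L)$ it is at most $t(\log(64L)+L)<ma/8$. In the second case, every $t_i$ therefore exceeds $ma/(64L)$. Hence $\Phi\ge\frac{ma}{16}\min\{1,n/L\}$, and Theorem~\ref{thm:finite} gives the lower bound.

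Theorem~\ref{thm:limit} gives $\Vu\le ma$. This suffices if $ma\ge1$, because then $L<2$. Otherwise put $\rho=a/(1+\log(1/(ma)))$ and consider the distribution on $[0,1]$ with $\Pr(X>s)=\rho/\max\{s,ma\}$ for $0\le s<1$. It has mean $a$ and an atom of mass $\rho$ at $1$. For $\ell=1,\dots,N$, move mass $d/(2N(2^\ell K-1))$ from this atom to $2^\ell K$, with $K$ large. The resulting distribution $P$ lies in $\cP(1,d)$. Prices above $1$ earn at most $2d/N$, so $r(P,0)\le\rho$ for large $N$. Also $c(P,0,m\rho)\le\rho$. The point $\tau_j=0$, $t_i=m\rho$ is therefore feasible, and $\Vu\le4nm\rho\le6nma/L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}
\noindent\textbf{(i)} Let $\eta=1/200$. Denote by $[s,a]$ the distribution of $s+aB/\eta$, where $B$ is Bernoulli with mean $\eta$. Let $\cP_i$ consist of the mixtures of $P_i$ and $P_i'$, where
\[
P_1=[0,2],\quad P_1'=[2,1],\qquad P_2=[1,1],\quad P_2'=[3,0].
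\]
The welfare of a pair $[s_1,a_1],[s_2,a_2]$ is at least $(1-\eta)^2(a_1+a_2+\max\{s_1,s_2\})$. The last factor is at least $4$ for all four pairs. Welfare is affine in each marginal, so $\omega\ge4(1-\eta)^2>3.96$.

Take a mechanism that is Bayesian truthful under the four corresponding homogeneous priors. Generate the valuations from independent indicators $B_{ij}$, and under each prior put
\[
q_i=\frac1m\sum_j\E[z_{ij}(X)],\qquad y_i=\frac1m\sum_j\E[z_{ij}(X)\mid B_{ij}=1].
\]
Then $q_1+q_2\le1$ and $y_i\le1$, and a buyer with distribution $[s,a]$ obtains value $sq_i+ay_i$ per good. Let $q$ be the value of $q_2$ under $(P_1,P_2)$. Let $q'$ and $y'$ be the values of $q_1$ and $y_1$ under $(P_1',P_2')$. By individual rationality, the revenues per good satisfy
\[
R(P_1,P_2)\le3+q,\qquad R(P_1',P_2')\le2q'+y'+3(1-q')=3+y'-q' .
\]
Now consider $(P_1,P_2')$, where the welfare per good is at most $5$. Buyer 1 can use his own indicators to report as if his distribution were $P_1'$. He then obtains value $2y'$ and pays at most $2q'+y'$. Likewise, buyer 2 can imitate $P_2$, obtaining $3q$ and paying at most $q+1$. Truthful reporting must leave them at least these utilities, so
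\[
R(P_1,P_2')\le5-(y'-2q')-(2q-1).
\]
Consequently $2R(P_1,P_2)+2R(P_1',P_2')+R(P_1,P_2')\le18+y'\le19$. One of the three revenues is at most $19/5<0.96\,\omega$.\medskip

\noindent\textbf{(ii)} Each good has a private color $\kappa_j\in\{1,\dots,2m\}$ and a private premium $X_j\ge0$. The pairs $(\kappa_j,X_j)$ are independent, and a set $S$ of goods is worth
\[
|\{\kappa_j:j\in S\}|+\sum_{j\in S}X_j .
\]
This valuation is monotone and submodular. Mechanisms now assign lotteries over sets. Let $H_\kappa=2^\kappa m^2$. Under $P^\kappa$, the color is $\kappa$, and the premium is $H_\kappa$ with probability $1/H_\kappa$ and zero otherwise. The ambiguity set of each good consists of all mixtures of $P^1,\dots,P^{2m}$.

Suppose the seller knows the mixture weights $w_{j\kappa}$, and put $\sigma=\sum_j\max_\kappa w_{j\kappa}$. Pricing each good just below the premium of its likeliest color earns at least $\sigma$ in the limit. If $n_\kappa$ counts the goods of color $\kappa$, then $\E\sum_\kappa n_\kappa^2\le m(1+\sigma)$. The number of distinct colors is at least $m^2/\sum_\kappa n_\kappa^2$ by Cauchy--Schwarz. By Markov's inequality, it is at least $m/(2(1+\sigma))$ with probability at least $1/2$, so bundling earns at least $m/(4(1+\sigma))$. The larger of the two revenues is at least $(\sqrt m-1)/2$.

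Now fix a truthful mechanism. Let Nature draw one color $\kappa$ uniformly and use $P^\kappa$ for all goods. The color term of the valuation is then $1$ for every non-empty set, whatever $\kappa$ is. Subtract the probability of a non-empty allocation from each payment, which lowers the revenue by at most $1$. Types without a positive premium now pay at most zero. Types with two or more positive premiums contribute at most $m^2/H_1=1/2$, by individual rationality. The types whose only positive premium is on good $j$ face a truthful single-good mechanism, and the value $H_\kappa$ has probability at most $1/(2mH_\kappa)$. Posted prices are optimal for a single good \citep{myerson1981}, so these types contribute at most
\[
\max_\ell\ H_\ell\sum_{\kappa\ge\ell}\frac1{2mH_\kappa}\le\frac1m .
\]
The revenue averaged over $\kappa$ is thus at most $1+1/2+1<3$.\medskip

\noindent\textbf{(iii)} For $\ell\ge1$, let $P^\ell$ put mass $2^{-\ell}$ on $2^\ell$ and the rest on zero. Each has optimal revenue $1$. Under the uniform mixture of $P^1,\dots,P^N$, no posted price, and hence no mechanism, earns more than $2/N$. So the set $\{P^\ell:\ell\ge1\}$ has $\Vu=1$ and $\Vl=0$.\qed

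\section{Conclusion and future directions}\label{sec:conclusion}
For additive buyers with independent valuations, finite means and convex ambiguity sets, learning the prior raises the seller's worst-case revenue by at most a universal factor. In the many-goods setting the factor is at most $e/(e-1)$ in the limit, and it tends to one as the supply grows. For homogeneous priors and identical or quantile-convex sets, a Bayesian ranking auction removes it entirely.

We do not know whether the constants $11$ and $1-e^{-k}k^k/k!$ are tight. We also do not know whether the value $\omega$ in Theorem~\ref{thm:rank} can be guaranteed in dominant strategies, or against priors that are not homogeneous. Finally, Proposition~\ref{prop:limits}(ii) rules out a constant factor for general submodular valuations. It would be useful to know which classes between additive and submodular valuations admit an approximate minimax theorem.

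\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Armstrong(1999)]{armstrong1999}
M.~Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 66, 1999.

\bibitem[Arnosti and Ma(2023)]{arnosti2023}
N.~Arnosti and W.~Ma. Tight guarantees for static threshold policies in the prophet secretary problem. \emph{Operations Research}, 71, 2023.

\bibitem[Azar et~al.(2013)]{azar2013}
P.~Azar, C.~Daskalakis, S.~Micali, and S.~M. Weinberg. Optimal and efficient parametric auctions. In \emph{SODA}, 2013.

\bibitem[Babaioff et~al.(2020)]{babaioff2020}
M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{Journal of the ACM}, 67, 2020.

\bibitem[Bachrach and Talgam-Cohen(2022)]{bachrach2022}
N.~Bachrach and I.~Talgam-Cohen. Distributional robustness: From pricing to auctions. In \emph{EC}, 2022.

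\bibitem[Bachrach et~al.(2026)]{bachrach2026}
N.~Bachrach, Y.-C. Chen, I.~Talgam-Cohen, X.~Yang, and W.~Zhang. Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208, 2026.

\bibitem[Bakos and Brynjolfsson(1999)]{bakos1999}
Y.~Bakos and E.~Brynjolfsson. Bundling information goods: Pricing, profits, and efficiency. \emph{Management Science}, 45, 1999.

\bibitem[Brustle et~al.(2020)]{brustle2020}
J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{EC}, 2020.

\bibitem[Cai and Daskalakis(2017)]{caidask2017}
Y.~Cai and C.~Daskalakis. Learning multi-item auctions with (or without) samples. In \emph{FOCS}, 2017.

\bibitem[Cai and Zhao(2017)]{caizhao2017}
Y.~Cai and M.~Zhao. Simple mechanisms for subadditive buyers via duality. In \emph{STOC}, 2017.

\bibitem[Cai et~al.(2016)]{cai2016}
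Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem[Carroll(2017)]{carroll2017}
G.~Carroll. Robustness and separation in multidimensional screening. \emph{Econometrica}, 85, 2017.

\bibitem[Chawla and Miller(2016)]{chawla2016}
S.~Chawla and J.~B. Miller. Mechanism design for subadditive agents via an ex ante relaxation. In \emph{EC}, 2016.

\bibitem[Che and Zhong(2021)]{che2021}
Y.-K. Che and W.~Zhong. Robustly-optimal mechanism for selling multiple goods. In \emph{EC}, 2021.

\bibitem[Chen et~al.(2024)]{chen2024}
Z.~Chen, Z.~Hu, and R.~Wang. Screening with limited information: A dual perspective. \emph{Operations Research}, 72, 2024.

\bibitem[Ehsani et~al.(2018)]{ehsani2018}
S.~Ehsani, M.~Hajiaghayi, T.~Kesselheim, and S.~Singla. Prophet secretary for combinatorial auctions and matroids. In \emph{SODA}, 2018.

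\bibitem[Fan(1953)]{fan1953}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem[Feldman et~al.(2015)]{feldman2015}
M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem[Giannakopoulos and Hahn(2026)]{giannakopoulos2026}
Y.~Giannakopoulos and J.~Hahn. On the power of determinism in multi-item auctions. arXiv:2609.35711, 2026.

\bibitem[Giannakopoulos et~al.(2023)]{giannakopoulos2023}
Y.~Giannakopoulos, D.~Po\c{c}as, and A.~Tsigonias-Dimitriadis. Robust revenue maximization under minimal statistical information. \emph{ACM Transactions on Economics and Computation}, 10, 2023.

\bibitem[Hart and Nisan(2017)]{hart2017}
S.~Hart and N.~Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory}, 172, 2017.

\bibitem[Huang(2026)]{huang2026}
Y.~Huang. A Bulow-Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973, 2026.

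\bibitem[Jackson and Sonnenschein(2007)]{jackson2007}
M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

\bibitem[Li and Yao(2013)]{li2013}
X.~Li and A.~C.-C. Yao. On revenue maximization for selling multiple independently distributed items. \emph{Proceedings of the National Academy of Sciences}, 110, 2013.

\bibitem[Myerson(1981)]{myerson1981}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem[Pesendorfer(2000)]{pesendorfer2000}
M.~Pesendorfer. A study of collusion in first-price auctions. \emph{Review of Economic Studies}, 67, 2000.

\bibitem[Rubinstein and Weinberg(2018)]{rubinstein2018}
A.~Rubinstein and S.~M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{ACM Transactions on Economics and Computation}, 6, 2018.

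\bibitem[Samuel-Cahn(1984)]{samuelcahn1984}
E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 12, 1984.

\bibitem[Suzdaltsev(2022)]{suzdaltsev2022}
A.~Suzdaltsev. Distributionally robust pricing in independent private value auctions. \emph{Journal of Economic Theory}, 206, 2022.

\bibitem[van Eck et~al.(2025)]{vaneck2025}
T.~S.~G. van Eck, P.~Kleer, and J.~S.~H. van Leeuwaarden. Robust optimality of bundling goods beyond finite variance. arXiv:2510.04343, 2025.

\bibitem[Yan(2011)]{yan2011}
Q.~Yan. Mechanism design via correlation gap. In \emph{SODA}, 2011.

\bibitem[Yao(2015)]{yao2015}
A.~C.-C. Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. In \emph{SODA}, 2015.

\end{thebibliography}
\end{small}
\end{document}
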